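# A short proof of the mean–variance solution for a defined contribution pension fund under imperfect information

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One change of control makes the mean of terminal wealth an inner product and its second moment a squared norm, up to constants.
- The efficient strategy and the efficient frontier then follow from Pythagoras' theorem.
- No Bellman equation, Lagrange duality or matrix inversion formula is used.

**Keywords:** Defined contribution pension fund; Hidden Markov model; Stochastic salary; Efficient frontier; Completion of squares

**Abstract.** Zhang, Zhang and Yao (2018) derived the efficient strategy and the efficient frontier of a multi-period defined contribution pension fund in the complete-information formulation of a hidden Markov market. This paper gives a short, self-contained proof of their two theorems, with two misprints in the coefficients corrected. Returns and salary growth have finite second moments, the second-moment matrices of the returns are positive definite, and strategies may depend on current wealth and salary. A linear substitution reduces the problem to finding the shortest vector in a hyperplane. This proves the published formulas whenever their denominators are nonzero. We also solve the two remaining cases and show that both can occur.

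## 1. Introduction

A member of a defined contribution (DC) pension plan pays part of an uncertain salary into a fund and bears the investment risk until retirement. The criterion of Markowitz (1952) asks for the smallest variance of terminal wealth at a given mean. Zhang, Zhang and Yao (2018), cited below as ZZY, studied this problem when all assets may be risky and the market is driven by a hidden Markov chain. Their Theorem 4.1 solves an auxiliary quadratic problem, and their Theorem 4.2 gives the efficient strategy and frontier. The proof expands a Bellman equation coefficient by coefficient, establishes three lemmas and applies Lagrange duality.

Several methods are available for problems of this type. Li and Ng (2000) embed the problem in a family of linear–quadratic problems. Leippold et al. (2004) add liabilities and decompose the solution into orthogonal returns. Yao et al. (2016) treat a DC fund with observed regimes by matrix recursions, dynamic programming and duality. Cui et al. (2013) avoid the auxiliary problem, for independent returns and a risk-free asset, by enlarging the state and the control and using the Sherman–Morrison formula.

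The closest work is on quadratic hedging. Černý and Kallsen (2009) compute optimal hedges by weighted regressions, and Rémillard and Rubenthaler (2012) verify such formulas directly. Černý et al. (2024) dispense with the risk-free asset, and Černý and Czichowsky (2022) treat portfolio selection in the presence of a contingent claim. The frontier is obtained from the orthogonal decomposition of Hansen and Richard (1987), of which Černý (2020) gives a concise account. The shortest route to ZZY's theorems that we know from this literature has three stages: solve a hedging problem, pass from the hedge to the frontier, and translate the answer into ZZY's coefficients.

In this paper, one substitution replaces these stages. In a new control variable $z$, every strategy satisfies

$$\mathrm E[W_T]=d+\langle\chi,z\rangle,\qquad \mathrm E[W_T^2]=C+\|z\|^2,$$

where $d$, $C$ and $\chi$ are given directly by ZZY's coefficients. The ingredients are classical. The second identity is the completion of squares of linear–quadratic control (Åström, 1970), and the resulting geometry is that of Hansen and Richard. Our contribution is the arrangement: we compute both moments of every strategy before optimizing anything. This has the following consequences.

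(i) Each identity is a one-line computation summed over time, and both theorems are read off from the pair. No optimality principle, duality theorem, closedness argument or change of measure is needed.

(ii) ZZY's Lemma 4.1 reduces to the fact that a nonzero portfolio has a nonzero payoff. Their Lemma 4.2 is not needed. The bounds $0\le B_t\le1$ on their frontier coefficient hold because $B_t(1-B_t)$ is a variance.

(iii) ZZY's formulas divide by $B_0$ and $1-B_0$. Either can vanish under their standing assumptions, contrary to their Lemma 4.3. We solve these cases too, and give conditions that exclude them.

Section 2 sets out the model, and Section 3 states the complete-information problem. Section 4 contains the two theorems. Their whole proof is Appendix A together with the paragraph before Theorem 4.2. Sections 5 and 6 give special cases and exact examples, and Section 7 concludes.

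## 2. Model formulation

Trading takes place at times $t=0,\dots,T-1$, and short selling is allowed. A prime denotes transposition. Relations between random variables hold almost surely.

### 2.1. Hidden Markov model

The unobservable state $U_t\in\{1,\dots,n\}$ is a Markov chain with transition probabilities $q_t(i,l)$. Given $U_t=i$ and the past, the observable state $O_t\in\{1,\dots,m\}$ equals $j$ with probability $\delta_t(i,j)$. Hence

$$\theta_t(i,k)=\sum_{l=1}^n q_t(i,l)\,\delta_{t+1}(l,k)$$

is the probability that $O_{t+1}=k$ given $U_t=i$. We fix the observation $O_0$ and the conditional law of $U_0$.

### 2.2. Wealth process and portfolio optimization problem under imperfect information

In state $(i,j)$, the $L+1$ assets have the random return vector $\mathbf r_t(i,j)=(r_t^0(i,j),\dots,r_t^L(i,j))'$, and the salary grows by an independent random factor $\nu_t(i,j)$. Our standing assumption is the following.

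**(H)** For all $t,i,j$, both $\mathbf r_t(i,j)$ and $\nu_t(i,j)$ have finite second moments, and $\mathrm E[\mathbf r_t(i,j)\mathbf r_t(i,j)']$ is positive definite.

ZZY also assume $W_0>0$, $\nu_t>0$ and $\mathrm E[\mathbf r_t]\ne0$. We do not need these conditions.

Write $\mathbf r_t$ and $\nu_t$ for the realized values, and put $P_t=(r_t^1-r_t^0,\dots,r_t^L-r_t^0)'$. Let $c_t=c_t(O_t)$ be the contribution rate, and let $\pi_t\in\mathbb R^L$ list the amounts held in assets $1,\dots,L$. From given values $W_0$ and $s_0$, wealth and salary evolve by

$$W_{t+1}=r_t^0(W_t+c_ts_t)+P_t'\pi_t,\qquad s_{t+1}=\nu_ts_t. \tag{1}$$

For a target $\zeta$, the problem is

$$\min_\pi\ \mathrm{Var}[W_T]\quad\text{subject to}\quad \mathrm E[W_T]=\zeta. \tag{2}$$

## 3. The portfolio optimization problem with complete information

Let $\Phi(t)=(\varphi_t(1),\dots,\varphi_t(n))$ be the law of $U_t$ given $O_0,\dots,O_t$. When $O_{t+1}=k$, Bayes' rule updates it to the probability vector $\Phi^k(t+1)$ whose $l$th entry is proportional to $\delta_{t+1}(l,k)\sum_i\varphi_t(i)q_t(i,l)$. The pair $(\Phi(t),O_t)$ takes finitely many values.

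Let $\mathcal F_t$ be generated by $O_0,\dots,O_t$ and by $(\mathbf r_\tau,\nu_\tau)$ for $\tau<t$. Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_t]$, so that $\mathrm E_0=\mathrm E$.

ZZY's theorems concern their complete-information problem, whose transition law is the one used in their equations (11) and (A.4). Given $\mathcal F_t$, with $O_t=j$, an index $i$ is drawn from $\Phi(t)$. Given $i$, the pair $(\mathbf r_t,\nu_t)$ has the law of state $(i,j)$, and independently $O_{t+1}$ has law $\theta_t(i,\cdot)$. In other words,

$$\mathrm E_t\big[f(\mathbf r_t,\nu_t)\,g(\Phi(t+1),O_{t+1})\big]=\sum_{i=1}^n\varphi_t(i)\,\mathrm E\big[f(\mathbf r_t(i,j),\nu_t(i,j))\big]\sum_{k=1}^m\theta_t(i,k)\,g(\Phi^k(t+1),k), \tag{3}$$

where terms of probability zero are omitted. We study problem (2) under this law.

A strategy is *admissible* if each $\pi_t$ is $\mathcal F_t$-measurable and square integrable. The conditional second moments of $\mathbf r_t$ and $\nu_t$ are bounded, so $W_t$ and $s_t$ are then square integrable. The integrability requirement excludes no strategy of finite variance (Remark A.1).

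**Remark 3.1.** ZZY's definition of admissibility mentions only the observed market states. However, their Bellman equation and their optimal strategy use $W_t$ and $s_t$, so these must be available to the investor, as they are here. Note also that $\Phi(t)$ is not updated from realized returns or salaries. We therefore do not claim that (3) is equivalent to the original hidden Markov model. Section 5.3 treats that model by the same proof.

## 4. The optimal investment strategy and efficient frontier

Write (1) as

$$x_{t+1}=R_tx_t+e\,P_t'\pi_t,\qquad x_t=\begin{pmatrix}W_t\\ s_t\end{pmatrix},\quad R_t=\begin{pmatrix}r_t^0&c_tr_t^0\\0&\nu_t\end{pmatrix},\quad e=\begin{pmatrix}1\\0\end{pmatrix}. \tag{4}$$

We group ZZY's coefficients as

$$A_t=\begin{pmatrix}A_t^{(1)}&A_t^{(2)}\\A_t^{(2)}&A_t^{(3)}\end{pmatrix},\qquad D_t=\begin{pmatrix}D_t^{(1)}\\D_t^{(2)}\end{pmatrix},\qquad N_t=(\eta_t,\ u_t)\in\mathbb R^{L\times2}.$$

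They are defined backwards from $A_T=ee'$, $D_T=e$ and $B_T=0$ by

$$\begin{aligned}
\sigma_t&=\mathrm E_t[A_{t+1}^{(1)}P_tP_t'], & A_t&=\mathrm E_t[R_t'A_{t+1}R_t]-N_t'\sigma_t^{-1}N_t,\\
N_t&=\mathrm E_t[P_t\,e'A_{t+1}R_t], & D_t&=\mathrm E_t[R_t'D_{t+1}]-N_t'\sigma_t^{-1}h_t,\\
h_t&=\mathrm E_t[D_{t+1}^{(1)}P_t], & B_t&=\mathrm E_t[B_{t+1}]+h_t'\sigma_t^{-1}h_t.
\end{aligned} \tag{5}$$

Now put

$$z_t=\pi_t+\sigma_t^{-1}N_tx_t,\qquad \chi_t=\sigma_t^{-1}h_t. \tag{6}$$

For adapted square-integrable processes $y$ and $z$, let

$$\langle y,z\rangle_t=\mathrm E_t\sum_{\tau=t}^{T-1}y_\tau'\sigma_\tau z_\tau,\qquad \|z\|_t^2=\langle z,z\rangle_t .$$

**Theorem 4.1.** *Assume (H) and the law (3). The recursion (5) is well defined, $\sigma_t$ is positive definite, and $A_t^{(1)}>0$. From any starting time and state, $\pi\mapsto z$ is a bijection of the admissible strategies onto the adapted square-integrable processes, and*

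$$\mathrm E_t[W_T]=D_t'x_t+\langle\chi,z\rangle_t,\qquad \mathrm E_t[W_T^2]=x_t'A_tx_t+\|z\|_t^2,\qquad B_t=\|\chi\|_t^2. \tag{7}$$

*Consequently, for every real $a$,*

$$\min_\pi\ \mathrm E_t[W_T^2-2aW_T]=-a^2B_t-2aD_t'x_t+x_t'A_tx_t, \tag{8}$$

*and the unique minimizer is*

$$\pi_\tau=a\sigma_\tau^{-1}h_\tau-\sigma_\tau^{-1}(\eta_\tau W_\tau+u_\tau s_\tau),\qquad t\le\tau<T. \tag{9}$$

**Proof.** See Appendix A.

The next lemma describes the range of $B_t$. It serves only to tell which case of Theorem 4.2 applies.

**Lemma 4.1.** *Assume (H) and the law (3).*

*(i) $0\le B_t\le1$ for all $t$.*

*(ii) If every $\mathrm{Cov}[P_t(i,j)]$ is positive definite, then $B_t<1$ for all $t$.*

*(iii) $B_0=0$ if and only if $\mathrm E_t[P_t\,r_{t+1}^0\cdots r_{T-1}^0]=0$ for all $t<T$. If $\mathrm E_{T-1}[P_{T-1}]\neq0$ almost surely, then $B_t>0$ for all $t<T$.*

**Proof.** See Appendix B.

We can now solve problem (2). Put

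$$d=D_0^{(1)}W_0+D_0^{(2)}s_0,\qquad C=A_0^{(1)}W_0^2+2A_0^{(2)}W_0s_0+A_0^{(3)}s_0^2 .$$

By (7), the problem is to minimize $C-\zeta^2+\|z\|_0^2$ subject to $\langle\chi,z\rangle_0=\zeta-d$. If $B_0=0$, then $\chi=0$, so only $\zeta=d$ is feasible and $z=0$ is the unique optimum. If $B_0>0$, put $a^*=(\zeta-d)/B_0$. The constraint then says that $z-a^*\chi$ is orthogonal to $\chi$, so Pythagoras' theorem gives

$$\mathrm{Var}[W_T]=C-\zeta^2+\frac{(\zeta-d)^2}{B_0}+\|z-a^*\chi\|_0^2 .$$

The unique optimum is therefore $z=a^*\chi$. Returning to $\pi$ by (6), and completing the square in $\zeta$, we have proved the main theorem.

**Theorem 4.2.** *Assume (H) and the law (3). If $B_0>0$, then for every real $\zeta$ problem (2) has the unique solution*

$$\pi_t^*=-\sigma_t^{-1}\eta_tW_t-\sigma_t^{-1}u_ts_t+\frac{\zeta-d}{B_0}\,\sigma_t^{-1}h_t, \tag{10}$$

*with variance $C-\zeta^2+(\zeta-d)^2/B_0$. If $0<B_0<1$, this variance equals*

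$$\mathrm{Var}[W_T]=\frac{1-B_0}{B_0}\left(\zeta-\frac{d}{1-B_0}\right)^2+C-\frac{d^2}{1-B_0}, \tag{11}$$

*and the efficient frontier is the branch $\zeta\ge d/(1-B_0)$. If $B_0=0$, only $\zeta=d$ is feasible. The unique solution is then (10) without its last term, and its variance is $C-d^2$.*

**Remark 4.1.** Formulas (8)–(11) are ZZY's (12), (13), (18) and (19). To compare the coefficients, write out the entries of (5):

$$\begin{aligned}
\eta_t&=\mathrm E_t[A_{t+1}^{(1)}r_t^0P_t],\qquad u_t=c_t\eta_t+\mathrm E_t[A_{t+1}^{(2)}\nu_tP_t],\\
D_t^{(1)}&=\mathrm E_t[r_t^0D_{t+1}^{(1)}]-h_t'\sigma_t^{-1}\eta_t,\\
D_t^{(2)}&=\mathrm E_t[c_tr_t^0D_{t+1}^{(1)}+\nu_tD_{t+1}^{(2)}]-h_t'\sigma_t^{-1}u_t,\\
A_t^{(1)}&=\mathrm E_t[(r_t^0)^2A_{t+1}^{(1)}]-\eta_t'\sigma_t^{-1}\eta_t,\\
A_t^{(2)}&=\mathrm E_t[c_t(r_t^0)^2A_{t+1}^{(1)}+r_t^0\nu_tA_{t+1}^{(2)}]-\eta_t'\sigma_t^{-1}u_t,\\
A_t^{(3)}&=\mathrm E_t[c_t^2(r_t^0)^2A_{t+1}^{(1)}+2c_tr_t^0\nu_tA_{t+1}^{(2)}+\nu_t^2A_{t+1}^{(3)}]-u_t'\sigma_t^{-1}u_t.
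\end{aligned}$$

Evaluated by (3), these expressions and those for $h_t$ and $B_t$ are ZZY's (A.6)–(A.14), apart from two misprints there. Their (A.10) has $(r_t^0)^2$ in place of $r_t^0$, and in their (A.8) the bracket should close after the first summand. Both corrections agree with their own expansion (A.4). The coefficients are functions of $(\Phi(t),O_t)$, although ZZY's notation $B_t(j)$ displays only the second argument.

## 5. Some special cases

### 5.1. The case with one risk-free asset

Suppose that $r_t^0$ and $c_t$ are deterministic and that the law of $\nu_t(i,j)$ does not depend on $(i,j)$. Define $\gamma_t=(\rho_t,g_t)'$ by $\gamma_T=e$ and $\gamma_t=\mathrm E[R_t]'\gamma_{t+1}$. Thus $\rho_t=r_t^0\cdots r_{T-1}^0$ and $g_t=c_t\rho_t+\mathrm E[\nu_t]g_{t+1}$. We claim that

$$D_t=(1-B_t)\gamma_t,\qquad A_te=\rho_tD_t. \tag{12}$$

This is clear at $T$. Suppose it holds at $t+1$. Since $\nu_t$ is independent of $\mathcal F_t$ and $(\mathbf r_t,O_{t+1})$ jointly, (5) gives $N_t=h_t\gamma_t'$. Substituting this into the right column of (5) gives (12) at $t$.

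In particular, $A_t^{(1)}>0$ forces $B_t<1$. For $B_0>0$, strategy (10) takes the one-fund form

$$\pi_t^*=(a^*-\rho_tW_t-g_ts_t)\chi_t .$$

### 5.2. The case of completely observable information

If $O_t=U_t$, then $\Phi(t)$ is the point mass at $O_t$ and $\theta_t=q_t$. The coefficients depend only on $t$ and the current regime, and Theorem 4.2 solves the usual regime-switching problem.

### 5.3. The case of learning from returns and salaries

Consider the original hidden Markov model under (H). Given the paths of $U$ and $O$, the pairs $(\mathbf r_t,\nu_t)$ are independent over time, with the laws of the states $(U_t,O_t)$. Keep the definition of $\mathcal F_t$, and let $\mathrm E_t$ be the conditional expectation in this model. Then Theorems 4.1 and 4.2 remain true, with (5) computed from this $\mathrm E_t$.

Indeed, Appendix A uses (3) only to obtain positivity and boundedness. Here the conditional law of $(\mathbf r_t,\nu_t)$ is still a mixture of finitely many laws satisfying (H). Its second moments are therefore bounded, and $\mathrm E_t[\mathbf r_t\mathbf r_t']\succeq\lambda I$ for a constant $\lambda>0$.

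Suppose that the coefficients at $t+1$ are bounded and that $A_{t+1}^{(1)}\ge\varepsilon$ for a constant $\varepsilon>0$. The quadratic form in (A.1) below is then at least $\varepsilon\lambda\big((w-\sum_lp_l)^2+|p|^2\big)$. Hence $\sigma_t\succeq\varepsilon\lambda I$ and $A_t^{(1)}\ge\varepsilon\lambda/(L+1)$, and the coefficients at $t$ are bounded. The rest of the proof is unchanged.

## 6. Numerical analysis

The following examples are exact. In all of them $n=m=L=1$, and $r_t^0$ equals $0$ or $2$ with equal probability.

### 6.1. A two-period frontier

Let $r_t^1$ equal $1$ or $3$ with equal probability, independently of $r_t^0$. Take $T=2$, $W_0=1$, $s_0=10$, $c_t=0.1$ and $\nu_t=1$. Recursion (5) gives

$$\sigma_0=6,\quad\sigma_1=3,\quad h_0=h_1=1,\quad B_1=\tfrac13,\quad B_0=\tfrac12,\quad d=\tfrac83,\quad C=\tfrac{76}3,$$

with $z_0=\pi_0+\frac13$ and $z_1=\pi_1$. A direct computation from (1) confirms (7):

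$$\begin{aligned}
\mathrm E[W_2]&=3+\pi_0+\mathrm E[\pi_1]=\tfrac83+z_0+\mathrm E[z_1],\\
\mathrm E[W_2^2]&=26+4\pi_0+6\pi_0^2+3\mathrm E[\pi_1^2]=\tfrac{76}3+6z_0^2+3\mathrm E[z_1^2].
\end{aligned}$$

The frontier is $\mathrm{Var}[W_2]=(\zeta-\frac{16}3)^2+\frac{100}9$.

### 6.2. The two boundary cases

Let $T=1$. If $r_0^1$ is an independent copy of $r_0^0$, then $\mathrm E[P_0]=0$ and $B_0=0$. If instead $r_0^1=r_0^0+1$, then $P_0=1$ and $B_0=1$. The matrices $\mathrm E[\mathbf r_0\mathbf r_0']$ in these two cases are

$$\begin{pmatrix}2&1\\1&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$

Both are positive definite, and $\mathrm E[\mathbf r_0]\ne0$. Thus ZZY's standing assumptions do not imply $0<B_0<1$, and the case distinction in Theorem 4.2 is necessary.

## 7. Conclusion

Under assumption (H), the substitution (6) turns ZZY's pension problem into the minimization of a norm under one linear constraint. Their value function, efficient strategy and efficient frontier all follow from the moment identities (7). The same identities give uniqueness, settle the cases in which the published formulas are undefined, and apply when the investor also learns from returns and salaries.

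## Appendix A. Proof of Theorem 4.1

*The substitution is well defined.* Suppose that $A_{t+1}$, $D_{t+1}$ and $B_{t+1}$ are functions of $(\Phi(t+1),O_{t+1})$ and that $A_{t+1}^{(1)}>0$. This is true when $t+1=T$. For nonzero $(w,p)\in\mathbb R\times\mathbb R^L$, the variable $r_t^0w+P_t'p$ is the payoff of the nonzero portfolio $(w-\sum_lp_l,\ p)$. By (H) and (3),

$$\mathrm E_t\big[A_{t+1}^{(1)}(r_t^0w+P_t'p)^2\big]>0. \tag{A.1}$$

Taking $w=0$ shows that $\sigma_t$ is positive definite. So (5) defines the coefficients at time $t$, and by (3) they are functions of $(\Phi(t),O_t)$. Taking $(w,p)=(1,-\sigma_t^{-1}\eta_t)$ gives $A_t^{(1)}>0$, which completes the induction.

The coefficients take finitely many values, so they are bounded. Hence $z$ is adapted and square integrable whenever $\pi$ is. Conversely, any such $z$ determines exactly one admissible $\pi$, obtained by running (4) forward with $\pi_t=z_t-\sigma_t^{-1}N_tx_t$.

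*The two moments.* By (4), (5) and (6),

$$\mathrm E_t[D_{t+1}'x_{t+1}]=\mathrm E_t[R_t'D_{t+1}]'x_t+h_t'\pi_t=D_t'x_t+\chi_t'\sigma_tz_t, \tag{A.2}$$

$$\mathrm E_t[x_{t+1}'A_{t+1}x_{t+1}]=x_t'\mathrm E_t[R_t'A_{t+1}R_t]x_t+2\pi_t'N_tx_t+\pi_t'\sigma_t\pi_t=x_t'A_tx_t+z_t'\sigma_tz_t. \tag{A.3}$$

Also, $B_t=\mathrm E_t[B_{t+1}]+\chi_t'\sigma_t\chi_t$. Sum each of these three relations over the times $t,\dots,T-1$ and apply $\mathrm E_t$. Since $D_T'x_T=W_T$, $x_T'A_Tx_T=W_T^2$ and $B_T=0$, the sums telescope to (7).

*The minimum.* By (7),

$$\mathrm E_t[W_T^2-2aW_T]=-a^2B_t-2aD_t'x_t+x_t'A_tx_t+\|z-a\chi\|_t^2 .$$

The last term is nonnegative, and it vanishes exactly when $z_\tau=a\chi_\tau$ for all $\tau\ge t$. This proves (8) and (9). ∎

**Remark A.1.** The conditional identity (A.3) holds for arbitrary $\mathcal F_t$-measurable $x_t$ and $\pi_t$. Taking $z_t=0$ shows by induction that $A_t$ is positive semidefinite. We may therefore sum (A.3) in $[0,\infty]$, and so $\mathrm E[W_T^2]=C+\|z\|_0^2$ for every adapted strategy. If $W_T$ has finite variance, then $z$ is square integrable, and hence $\pi$ is admissible.

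## Appendix B. Proof of Lemma 4.1

(i) Start at time $t$ from $x_t=0$ and use $z=\chi$. By (7), $\mathrm E_t[W_T]=\mathrm E_t[W_T^2]=B_t$. The conditional variance of $W_T$ is then $B_t(1-B_t)$, which must be nonnegative. This payoff is the distinguished zero-cost portfolio of Hansen and Richard (1987); see also Černý (2020, Section 2.2).

(ii) We use backward induction from $B_T=0$. Suppose that $B_{t+1}<1$ but that $B_t=1$ on some observation history of positive probability, ending in $O_t=j$. On that history, the portfolio in (i) has mean $1$ and variance $0$, so $W_T=1$. Since $x_{t+1}=eP_t'\chi_t$, the first identity in (7) at time $t+1$ gives

$$D_{t+1}^{(1)}\,\chi_t'P_t=1-B_{t+1}>0.$$

Choose $i$ and $k$ with $\varphi_t(i)\theta_t(i,k)>0$, and condition on the drawn index being $i$ and on $O_{t+1}=k$. Then $y=D_{t+1}^{(1)}\chi_t$ and $B_{t+1}$ are constants, while $P_t$ has the law of $P_t(i,j)$. Thus $y'P_t(i,j)$ is a positive constant. This gives $y\ne0$ and $y'\mathrm{Cov}[P_t(i,j)]y=0$, a contradiction.

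(iii) By (7), $B_0=0$ exactly when every $h_t$ vanishes. If $h_\tau=0$ for all $\tau>t$, then (5) gives $D_{t+1}^{(1)}=\mathrm E_{t+1}[r_{t+1}^0\cdots r_{T-1}^0]$, with an empty product equal to $1$. Hence $h_t=\mathrm E_t[P_t\,r_{t+1}^0\cdots r_{T-1}^0]$, and backward induction proves the equivalence. The last assertion follows from $B_t\ge\mathrm E_t[h_{T-1}'\sigma_{T-1}^{-1}h_{T-1}]$ and $h_{T-1}=\mathrm E_{T-1}[P_{T-1}]$. ∎
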